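# From Signature Extensions to Disjoint Unions: Modularity of Strong Almost-Sure Termination for Full Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic term rewrite system is strongly almost-surely terminating (SAST) if, for each start term, the expected length of its evaluations is bounded. Kassing and Giesl proved that SAST for full rewriting survives the addition of fresh function symbols. We ask whether it survives the simplest fresh rule. It does not: a SAST system with a single rule gets infinite expected runtime when one adds the rule $\mathsf a\to\mathsf b$ over two fresh constants. We then determine exactly which combinations of five properties (non-overlapping, left-linear, right-linear, non-duplicating, non-collapsing) guarantee that disjoint unions preserve SAST. The three classical criteria of Rusinowitch and Middeldorp all fail, whereas right-linearity of both systems suffices. Finally, for left-linear systems, one fixed system with three rules is a complete test: the union with it is SAST iff the union with every right-linear, non-collapsing SAST system is SAST.

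*Key words and phrases:* Probabilistic Term Rewriting, Expected Runtime, Modularity.

## 1. Introduction

Termination proofs are easier when a term rewrite system (TRS) can be split into parts that share no function symbols. Toyama [Toy87] showed that this splitting is unsound in general. However, it is sound if neither part has collapsing rules, if neither has duplicating rules [Rus87], or if one part has rules of neither kind [Mid89]. In particular, a rule $\mathsf a\to\mathsf b$ over fresh constants never affects termination.

For *probabilistic* TRSs (PTRSs) [BG05, ADLY20], the property that provides a bound on the expected runtime of each term is *strong almost-sure termination* (SAST). Its modularity was first studied by Kassing and Giesl [KG25]. They proved that disjoint unions always preserve SAST for innermost rewriting. For *full* rewriting, where any redex may be contracted, they obtained two results: SAST is preserved by disjoint unions of non-overlapping linear systems, and by signature extensions.

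They regard a signature extension as a union with trivially terminating rules. This raises the question of whether such rules are harmless for full rewriting when they can actually be applied:

> If a PTRS is SAST, is it still SAST after adding $\mathsf a\to\mathsf b$ for fresh constants $\mathsf a,\mathsf b$? More generally, which rules over fresh symbols can be added safely?

The answer to the first question is negative, already for a PTRS with one rule. We answer the second question completely in terms of the syntactic properties occurring in the criteria above. The table shows which conditions guarantee that a disjoint union preserves termination of TRSs, or SAST of PTRSs.

| Condition on the two systems | Termination | SAST |
|---|---|---|
| one is non-collapsing and non-duplicating | yes | no (Thm. 3.1) |
| both are non-collapsing | yes | no (Counterex. 4.1) |
| both are non-duplicating | yes | no (Counterex. 4.2) |
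| both are right-linear | yes | yes |
| both are non-collapsing and non-duplicating | yes | yes |
| one is non-collapsing and right-linear, the other non-duplicating | yes | yes |

### Structure

Section 2 fixes notation and recalls known results. Section 3 treats the rule $\mathsf a\to\mathsf b$. Section 4 refutes the two remaining classical criteria, proves a new one, and derives the classification. Section 5 presents the test for left-linear systems. Related work is discussed in Section 6, and Section 7 concludes. Two longer proofs are sketched in the main text and given in full in App. A.

### Novel Contributions of the Paper

- A one-rule SAST system whose union with $\mathsf a\to\mathsf b$ has infinite expected runtime (Thm. 3.1).
- A modularity criterion based on *copy bounds* (Thm. 4.5). It removes both non-overlappingness and left-linearity from the result of [KG25], and it also covers certain duplicating systems.
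- The exact classification for five syntactic properties (Thm. 4.7).
- For left-linear PTRSs, a three-rule system that tests whether all right-linear, non-collapsing SAST systems can be added safely. The proof shows that copy bounds are necessary for this (Thm. 5.2).

## 2. Preliminaries

A *PTRS* $\mathcal P$ is a countable set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ over a signature $\Sigma$. Here $p_j>0$, $\sum_jp_j=1$, the term $\ell$ is not a variable, and every variable of $r_j$ occurs in $\ell$. We abbreviate such a rule by $\ell\to\{p_j:r_j\}_j$ and write $\ell\to r$ for $\ell\to\{1:r\}$. If $t|_\tau=\ell\sigma$, then $t\to\{p_j:t[r_j\sigma]_\tau\}_j$ is a *step*, and the terms $t[r_j\sigma]_\tau$ are its *outcomes*. We impose no evaluation strategy.

A PTRS is

- *non-overlapping* (NO) if no left-hand side unifies with a non-variable subterm of a renamed left-hand side, except for a rule with itself at the root,
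- *left-linear* (LL) if no variable is repeated in any $\ell$,
- *right-linear* (RL) if no variable is repeated in any $r_j$,
- *non-duplicating* (ND) if in no rule, a variable occurs more often in some $r_j$ than in $\ell$,
- *non-collapsing* (NC) if no $r_j$ is a variable.

*Linear* means LL and RL. Note that RL implies ND, and that LL and ND together imply RL. We write $\mathcal P_1\oplus\mathcal P_2$ for the union of PTRSs with disjoint signatures, renaming symbols if necessary.

A *rewrite sequence tree* (RST) for $t$ is a possibly infinite tree with root $t$, where the children of each inner node are the outcomes of one step. The probability of a node is the product of the probabilities on the path to it. The *expected derivation length* of an RST is the sum of the probabilities of its inner nodes. Its supremum over all RSTs for $t$ is the *expected derivation height* $\operatorname{edh}_{\mathcal P}(t)\in[0,\infty]$.

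The system $\mathcal P$ is SAST if $\operatorname{edh}_{\mathcal P}(t)<\infty$ for all $t$. It is *positively almost-surely terminating* (PAST) if every RST has finite expected derivation length. Clearly, $\operatorname{edh}(s)\le\operatorname{edh}(t)$ whenever $s$ is a subterm of $t$.

Let $S$ be a set of terms that is closed under rewriting. A *ranking function* on $S$ is a map $V:S\to\mathbb R_{\ge0}$ such that $V(t)\ge1+\sum_jp_jV(t_j)$ for every step $t\to\{p_j:t_j\}_j$ with $t\in S$.

**Lemma 2.1** (Ranking Functions, [BG05, ADLY20]).

1. *Every step $t\to\{p_j:t_j\}_j$ satisfies $\operatorname{edh}(t)\ge1+\sum_jp_j\operatorname{edh}(t_j)$.*
2. *If $V$ is a ranking function on $S$, then $\operatorname{edh}(t)\le V(t)$ for all $t\in S$.*

Our starting point is the following theorem.

**Theorem 2.2** (SAST for Full Rewriting, [KG25, Sections 3.3 and 7]).

1. *SAST is preserved by signature extensions.*
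2. *If $\mathcal P_1$ and $\mathcal P_2$ are SAST, NO, and linear, then $\mathcal P_1\oplus\mathcal P_2$ is SAST.*
3. *A finite PTRS whose signature has a symbol of arity at least 2 is SAST iff it is PAST.*

## 3. From Fresh Symbols to Fresh Rules

Let $\mathcal P_{\mathsf{eq}}$ consist of the single rule
$$\mathsf f(z,z,x,y)\to\{\tfrac12:\mathsf f(x,y,\mathsf c(x,x),\mathsf c(y,y)),\ \ \tfrac14:\mathsf 0,\ \ \tfrac14:\mathsf 1\}.$$

**Theorem 3.1** (Adding $\mathsf a\to\mathsf b$ Can Destroy SAST). *The PTRS $\mathcal P_{\mathsf{eq}}$ is SAST, but $\mathcal P_{\mathsf{eq}}\oplus\{\mathsf a\to\mathsf b\}$ is not PAST, and hence not SAST.*

The difficult part is the first claim.

**Lemma 3.2** (SAST of $\mathcal P_{\mathsf{eq}}$). *Every term has finite expected derivation height w.r.t. $\mathcal P_{\mathsf{eq}}$.*

*Proof Sketch.* In expectation, a root step keeps all the work available in $x$ and $y$, and it puts an extra copy of that work into the first two arguments. If this copy could be evaluated in every round, then the expected runtime would be infinite. But the next root step needs these two arguments to be equal. Any step in them risks making them different forever, since it can yield either $\mathsf 0$ or $\mathsf 1$. In App. A.1, we quantify this risk and use it to build a ranking function. ∎

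*Proof of Thm. 3.1.* By Lemma 3.2, only the second claim remains. Let $A_0=\mathsf a$ and $A_{n+1}=\mathsf c(A_n,A_n)$, and define $B_n$ in the same way from $\mathsf b$. The term $T_n=\mathsf f(A_n,B_n,A_{n+1},B_{n+1})$ rewrites to $\mathsf f(B_n,B_n,A_{n+1},B_{n+1})$ by $2^n$ steps with $\mathsf a\to\mathsf b$. Afterwards, a root step yields $T_{n+1}$ with probability $\frac12$. The resulting RST for $T_0$ has expected derivation length $\sum_n2^{-n}(2^n+1)=\infty$. ∎

So the new rule contributes work whose result is predictable. The next proposition shows that every counterexample must lack such rules, and that it needs both duplication and an equality test.

**Proposition 3.3** (When $\mathsf a\to\mathsf b$ Is Harmless). *Let $\mathcal P$ be SAST. If $\mathcal P$ has a rule $\ell\to r$, or is LL, or is ND, then $\mathcal P\oplus\{\mathsf a\to\mathsf b\}$ is SAST.*

*Proof.* In the first case, replacing $\mathsf a$ by $\ell$ and $\mathsf b$ by $r$ maps every step of the union to a $\mathcal P$-step.

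In the second case, we may assume that $\mathcal P$ has a rule, with left-hand side $\ell$. Call $t'$ a *replacement* of $t$ if it results from replacing each $\mathsf a$ by $\ell$, and each occurrence of $\mathsf b$ by an arbitrary term over the signature of $\mathcal P$. A $\mathcal P$-step from $t$ is also possible from $t'$ by left-linearity. A step with $\mathsf a\to\mathsf b$ is mirrored by rewriting $\ell$. In both situations, the outcomes are replacements of the corresponding outcomes for $t$. Hence, $V(t)=\inf_{t'}\operatorname{edh}_{\mathcal P}(t')$ is a ranking function.

The third case is an instance of Thm. 4.7 below. ∎

## 4. Modularity for Disjoint Unions

Thm. 3.1 refutes Middeldorp's criterion for SAST. We now show that both criteria of Rusinowitch fail too. The two counterexamples lead us to the conditions that work.

### 4.1. Non-Collapsing and Non-Duplicating Systems

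The first obstacle is that duplication lets a system keep a backup of a subterm, and thereby undo unfavorable random outcomes.

**Counterexample 4.1** (Being Non-Collapsing Does Not Suffice). Let $\mathcal P_{\mathsf{bak}}$ have the following rules, where $i,j\in\{\mathsf 0,\mathsf 1\}$ and $i\neq j$:
$$\begin{aligned}
\mathsf{coin}&\to\{\tfrac12:\mathsf 0,\ \tfrac12:\mathsf 1\} &\qquad \mathsf e(i,i,x,y)&\to\{\tfrac9{10}:\mathsf g(\mathsf{coin},x,x),\ \tfrac1{10}:\bot\}\\
\mathsf g(z,x,y)&\to\mathsf e(z,z,x,y) & \mathsf e(i,j,x,y)&\to\{\tfrac9{10}:\mathsf g(\mathsf{coin},y,y),\ \tfrac1{10}:\bot\}
\end{aligned}$$
Let $\mathcal P_{\mathsf{exp}}$ have the rules
$$\mathsf h(x)\to\{\tfrac13:\mathsf h(\mathsf q(x)),\ \tfrac23:\mathsf o\}\qquad\qquad\mathsf q(\mathsf s(x))\to\mathsf s(\mathsf s(\mathsf q(x))).$$
Both systems are NO, LL, and NC, and $\mathcal P_{\mathsf{exp}}$ is also RL.

*$\mathcal P_{\mathsf{exp}}$ is SAST.* Let $V$ be $0$ on $\mathsf o$ and on variables, and let $V(\mathsf s(t))=V(t)+1$, $V(\mathsf q(t))=3V(t)$, and $V(\mathsf h(t))=V(t)+\frac32$. Root steps decrease $V$ by $1$ in expectation, and contexts act as affine maps of slope at least $1$. So $V$ is a ranking function.

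*$\mathcal P_{\mathsf{bak}}$ is SAST.* We show by induction on $t$ that $\operatorname{edh}$ is bounded on the terms reachable from $t$. This is clear for variables and constants. Otherwise, let $R$ consist of the terms reachable in zero or more steps from $\mathsf{coin}$ or from the arguments of $t$. By the induction hypothesis, $\operatorname{edh}$ has a finite bound $M$ on $R$.

The set consisting of $\bot$ and all terms $\mathsf g(\vec u)$, $\mathsf e(\vec u)$ with arguments in $R$ is closed under rewriting. On this set, define
$$V(\bot)=0,\qquad V(\mathsf e(\vec u))=K+\sum_l\operatorname{edh}(u_l),\qquad V(\mathsf g(\vec u))=K+M+1+\sum_l\operatorname{edh}(u_l),$$
where $K=36M+19$. Since $K=1+\frac9{10}(K+4M+1)$, this is a bounded ranking function.

*The union is not SAST.* Let $\eta_k=\mathsf h(\mathsf q^k(\mathsf s(\mathsf o)))$. Moving all $\mathsf q$-symbols inwards takes $2^k-1$ steps, and one can still rewrite $\mathsf h$ afterwards. So $\operatorname{edh}(\eta_k)\ge2^k$. In $t_k=\mathsf g(\mathsf{coin},\eta_k,\eta_k)$, apply the $\mathsf h$-rule to the last argument.

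- If the outcome is $\mathsf o$, toss the coin before applying the $\mathsf g$-rule. Then the $\mathsf e$-rule selects the backup $\eta_k$.
- If the outcome is $\eta_{k+1}$, apply the $\mathsf g$-rule first and toss both coins. Then the $\mathsf e$-rule selects $\eta_k$ or $\eta_{k+1}$ with equal probability.

Thus,
$$\operatorname{edh}(t_k)\ge\tfrac9{10}\big(\tfrac56\operatorname{edh}(t_k)+\tfrac16\operatorname{edh}(t_{k+1})\big).$$
For $\lambda=\inf_k2^{-k}\operatorname{edh}(t_k)\ge1$, this gives $\lambda\ge\frac{21}{20}\lambda$. Hence, $\lambda=\infty$.

The second obstacle is that a collapsing rule can make two subterms different *after* they have passed an equality test.

**Counterexample 4.2** (Being Non-Duplicating Does Not Suffice). Let $\mathcal P_{\mathsf{or}}$ consist of $\mathsf{or}(x,y)\to\{\frac12:x,\ \frac12:y\}$, and let $\mathcal P_{\mathsf{lock}}$ have the rules
$$\begin{aligned}
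\mathsf f(x,x,y)&\to\{\tfrac12:\mathsf f(x,x,\mathsf s(y)),\ \tfrac12:\mathsf g(x,x,y)\}\\
\mathsf g(\mathsf 0,\mathsf 1,y)&\to\mathsf d(y)\\
\mathsf d(\mathsf s(y))&\to\mathsf s(\mathsf d(\mathsf d(y))).
\end{aligned}$$
The system $\mathcal P_{\mathsf{or}}$ is NO and linear. It is SAST since every step decreases the size of the term. The system $\mathcal P_{\mathsf{lock}}$ is NO, ND, and NC.

*$\mathcal P_{\mathsf{lock}}$ is SAST.* For $n\in\mathbb N$, let $V_n$ be $0$ on variables and constants, and let
$$V_n(\mathsf d(t))=V_{n+1}(t),\qquad V_n(\mathsf s(t))=n+V_{2n}(t).\tag{1}$$
Moreover, let $V_n(\mathsf f(\vec t\,))=2+\sum_lV_0(t_l)$ and $V_n(\mathsf g(\mathsf 0,\mathsf 1,t))=1+V_{n+1}(t)$. For all other $\mathsf g$-terms, let $V_n(\mathsf g(\vec t\,))=\sum_lV_0(t_l)$.

Each root step decreases every $V_n$ by $1$ in expectation. For the $\mathsf f$-rule, this uses that $V_0(\mathsf s(t))=V_0(t)$ and that no instance of $\mathsf g(x,x,y)$ has the form $\mathsf g(\mathsf 0,\mathsf 1,t)$. The terms $\mathsf 0$ and $\mathsf 1$ are neither the source nor an outcome of any step. So a step below the root never changes which defining equation applies at the root. By induction on the position of the step, every $V_n$ is a ranking function.

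*The union is not SAST.* By induction on $k$,
$$\mathsf d(\mathsf s^k(y))\text{ rewrites to }\mathsf s^k(\mathsf d^{2^k}(y))\text{ in }2^k-1\text{ steps.}\tag{2}$$
Let $u=\mathsf{or}(\mathsf 0,\mathsf 1)$. From $\mathsf f(u,u,\mathsf 0)$, root steps lead to $\mathsf g(u,u,\mathsf s^k(\mathsf 0))$ with probability $2^{-k-1}$. Rewriting both copies of $u$ then yields $\mathsf g(\mathsf 0,\mathsf 1,\mathsf s^k(\mathsf 0))$ with probability $\frac14$, and this term admits $2^k$ steps. So each $k$ contributes at least $\frac18$ to the expected derivation length.

By Thm. 2.2(3), neither of these two unions is PAST.

### 4.2. Bounding the Number of Copies

To exclude the first obstacle, we give each position a budget that must pay for all its future copies.

Fix a variable $\Box$. A *skeleton* of $\mathcal P$ is a term over the signature of $\mathcal P$ that contains no variable other than $\Box$. For a skeleton $C$, let $H(C)$ be the set of positions of $\Box$, called *holes*. For a family $u=(u_\pi)_{\pi\in H(C)}$ of terms, $C[u]$ results from filling each hole $\pi$ with $u_\pi$.

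A *tracing* of $\mathcal P$ chooses, for every rule $\ell\to\{p_j:r_j\}_j$ and every $j$, a map from the variable positions of $r_j$ to positions of the same variables in $\ell$. An LL system has exactly one tracing.

For each step $C\to\{p_j:C_j\}_j$ on skeletons, with a given rule and redex position $\tau$, a tracing induces *ancestor maps* $\theta_j:H(C_j)\to H(C)$. A hole parallel to $\tau$ is its own ancestor. If the tracing maps the position $\beta$ of $r_j$ to the position $\beta'$ of $\ell$, then a hole $\tau.\beta.\chi$ has the ancestor $\tau.\beta'.\chi$.

**Definition 4.3** (Copy Bound). A *copy bound* for $\mathcal P$ consists of a tracing and real numbers $m(C,\pi)\ge1$, for all skeletons $C$ and $\pi\in H(C)$, such that every step $C\to\{p_j:C_j\}_j$ and every $\pi\in H(C)$ satisfy
$$m(C,\pi)\ \ge\ \sum_jp_j\sum_{\pi'\in\theta_j^{-1}(\pi)}m(C_j,\pi').\tag{3}$$
If a copy bound exists, then $\mathcal P$ is *copy-bounded* (CB).

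**Example 4.4** (Copy-Bounded Systems).

1. Every ND system is CB: take a tracing of injective maps and $m\equiv1$.
2. An LL system is CB with $m\equiv1$ if, in each rule, every variable occurs at most once on the right *in expectation*. An example is $\mathsf f(x)\to\{\frac12:\mathsf c(x,x),\ \frac12:\bot\}$.
3. Every finite terminating TRS is CB. Fix any tracing, and define $m(C,\pi)$ by well-founded recursion as the maximum of $1$ and the finitely many right-hand sides of (3).

To exclude the second obstacle, we require right-linearity of any system whose partner can collapse.

**Theorem 4.5** (Modularity of SAST for Disjoint Unions). *Let $\mathcal P_1$ and $\mathcal P_2$ be CB. Suppose that for both $i\in\{1,2\}$, $\mathcal P_i$ is RL or $\mathcal P_{3-i}$ is NC. Then:*
$$\mathcal P_1\oplus\mathcal P_2\text{ is SAST}\iff\mathcal P_1\text{ and }\mathcal P_2\text{ are SAST}.$$

For instance, an arbitrary finite terminating TRS over fresh symbols can be added to a SAST system that is RL and NC. For the proof, we count the steps of the two systems separately.

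**Lemma 4.6** (Counting the Steps of One System). *Let $\mathcal P_1,\mathcal P_2$ be SAST and satisfy the assumptions of Thm. 4.5, and let $i\in\{1,2\}$. There is a map $\Phi_i$ from terms to $\mathbb R_{\ge0}$ such that every step $t\to\{p_j:t_j\}_j$ of $\mathcal P_1\oplus\mathcal P_2$ satisfies*
$$\Phi_i(t)\ge\kappa+\sum_jp_j\Phi_i(t_j),$$
*where $\kappa=1$ if the step uses a rule of $\mathcal P_i$, and $\kappa=0$ otherwise.*

*Proof Sketch.* Split $t$ into maximal layers over a single signature. If $\mathcal P_{3-i}$ is NC, then $\mathcal P_i$-layers never merge. We add up their expected derivation heights, each multiplied by the copy bounds on the path to that layer.

If $\mathcal P_i$ is RL, then we instead take a weighted sum over all ways in which the $\mathcal P_i$-layers could merge. This is a weighted form of the disjoint union abstraction of [KG25]. Right-linearity ensures that each summand after a step is accounted for by a summand before it. The full proof is in App. A.2. ∎

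*Proof of Thm. 4.5.* The direction "$\Rightarrow$" is immediate. For "$\Leftarrow$", $\Phi_1+\Phi_2$ is a ranking function by Lemma 4.6. ∎

### 4.3. The Classification

A *profile* is a set $X\subseteq\{\mathrm{NO},\mathrm{LL},\mathrm{RL},\mathrm{ND},\mathrm{NC}\}$ that is closed under the implications $\mathrm{RL}\Rightarrow\mathrm{ND}$ and $\mathrm{LL}\wedge\mathrm{ND}\Rightarrow\mathrm{RL}$. A PTRS *satisfies* $X$ if it has all properties in $X$.

**Theorem 4.7** (All Criteria Based on the Five Properties). *For profiles $X_1,X_2$, the following are equivalent.*

1. *$\mathcal P_1\oplus\mathcal P_2$ is SAST whenever each $\mathcal P_i$ is SAST and satisfies $X_i$.*
2. *Statement 1 holds for finite PTRSs.*
3. *For both $i\in\{1,2\}$, we have $\mathrm{ND}\in X_i$, and moreover $\mathrm{RL}\in X_i$ or $\mathrm{NC}\in X_{3-i}$.*

*Proof.* The implication $3\Rightarrow1$ follows from Thm. 4.5 and Ex. 4.4(1), and $1\Rightarrow2$ is trivial. For $2\Rightarrow3$, suppose that statement 3 fails, w.l.o.g. for $i=1$.

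If $\mathrm{ND}\notin X_1$, then $X_1\subseteq\{\mathrm{NO},\mathrm{LL},\mathrm{NC}\}$. So $\mathcal P_{\mathsf{bak}}$ satisfies $X_1$. As $\mathcal P_{\mathsf{exp}}$ satisfies every profile, Counterex. 4.1 refutes statement 2.

Otherwise, we have $\mathrm{ND}\in X_1$, $\mathrm{RL}\notin X_1$, and $\mathrm{NC}\notin X_2$. Then also $\mathrm{LL}\notin X_1$. So $\mathcal P_{\mathsf{lock}}$ satisfies $X_1$ and $\mathcal P_{\mathsf{or}}$ satisfies $X_2$, and Counterex. 4.2 refutes statement 2. ∎

## 5. A Test for Left-Linear Systems

By Thm. 4.7, the five syntactic properties cannot tell safe duplicating systems from unsafe ones. We now show that copy bounds draw this line exactly, for left-linear systems and partners that are RL and NC. Moreover, a single partner detects every failure. Let $\Gamma$ be the linear, non-collapsing PTRS
$$\mathsf h(x)\to\{\tfrac12:\mathsf h(\mathsf s(x)),\ \tfrac12:\bot\}\qquad\mathsf h(x)\to\mathsf d(x)\qquad\mathsf d(\mathsf s(x))\to\mathsf s(\mathsf d(\mathsf d(x))).$$
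The term $\gamma_k=\mathsf h(\mathsf s^k(\bot))$ can cash in $2^k$ steps or play "double or nothing". More precisely, by (2),
$$\operatorname{edh}(\gamma_k)\ge2^k\qquad\text{and}\qquad\gamma_k\to\{\tfrac12:\gamma_{k+1},\ \tfrac12:\bot\}.\tag{4}$$

**Lemma 5.1** (SAST of $\Gamma$). *The PTRS $\Gamma$ is SAST.*

*Proof.* Let $V_n$ be $0$ on $\bot$ and on variables, use (1) for $\mathsf d$ and $\mathsf s$, and let $V_n(\mathsf h(t))=n+3+V_{n+1}(t)$. For each $t$, the map $n\mapsto V_n(t)$ is affine with non-negative coefficients. Hence, $V_{2n+2}(t)\le2V_{n+1}(t)$, and
$$1+\tfrac12V_n(\mathsf h(\mathsf s(t)))=n+3+\tfrac12V_{2n+2}(t)\le V_n(\mathsf h(t)).$$
Root steps with the other two rules decrease $V_n$ by $n+3$ and by $1$, respectively. By induction on the position of the step, every $V_n$ is a ranking function. ∎

**Theorem 5.2** ($\Gamma$ Is a Complete Test). *For a left-linear PTRS $\mathcal P$, the following are equivalent.*

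1. *$\mathcal P$ is SAST and CB.*
2. *$\mathcal P\oplus\mathcal Q$ is SAST for every SAST system $\mathcal Q$ that is RL and NC.*
3. *$\mathcal P\oplus\Gamma$ is SAST.*

The difficulty is the sum in (3). Different copies of a subterm may need different strategies to be exploited fully, so their values do not simply add up. We overcome this by letting every copy gamble for a long time. Then it is very unlikely that two copies survive, and the strategy can be tailored to the survivor.

*Proof.* The implication $1\Rightarrow2$ follows from Thm. 4.5, and $2\Rightarrow3$ follows from Lemma 5.1.

For $3\Rightarrow1$, it is clear that $\mathcal P$ is SAST. Let $w=\operatorname{edh}_{\mathcal P\oplus\Gamma}$. For a skeleton $C$ of $\mathcal P$ and $J\subseteq H(C)$, let $C\langle J,k\rangle$ result from filling the holes in $J$ with $\gamma_k$ and all other holes with $\bot$. Define
$$m(C,\pi)=\inf_{k\in\mathbb N}\ 2^{-k}\,w(C\langle\{\pi\},k\rangle).$$
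This number is finite by assumption, and it is at least $1$ by (4). We claim that
$$w(C\langle J,k\rangle)\ \ge\ 2^k\sum_{\pi\in J}m(C,\pi).\tag{5}$$
Let $J\neq\varnothing$ and $N\geq1$. In each hole of $J$, apply the probabilistic rule of $\Gamma$ until the subterm is $\bot$ or $\gamma_{k+N}$. For each $\pi\in J$, this finite RST ends in $C\langle\{\pi\},k+N\rangle$ with probability $2^{-N}(1-2^{-N})^{|J|-1}$. By Lemma 2.1(1),
$$\begin{aligned}
w(C\langle J,k\rangle)&\ge(1-2^{-N})^{|J|-1}\sum_{\pi\in J}2^{-N}w(C\langle\{\pi\},k+N\rangle)\\
&\ge(1-2^{-N})^{|J|-1}\;2^k\sum_{\pi\in J}m(C,\pi).
\end{aligned}$$
Letting $N\to\infty$ proves (5).

Now consider a step $C\to\{p_j:C_j\}_j$ and $\pi\in H(C)$. Since $\mathcal P$ is LL, the step remains possible however the holes are filled. In particular,
$$C\langle\{\pi\},k\rangle\to\{p_j:C_j\langle\theta_j^{-1}(\pi),k\rangle\}_j.$$
Lemma 2.1(1) and (5) give
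$$2^{-k}w(C\langle\{\pi\},k\rangle)\ge\sum_jp_j\sum_{\pi'\in\theta_j^{-1}(\pi)}m(C_j,\pi').$$
Taking the infimum over $k$ yields (3). ∎

This repairs Rusinowitch's criterion for non-collapsing systems in the left-linear case.

**Corollary 5.3** (A Largest Modular Class). *Among the classes of LL, NC, and SAST systems that contain $\Gamma$ and are closed under $\oplus$, there is a largest one. It consists of the LL and NC systems $\mathcal P$ for which $\mathcal P\oplus\Gamma$ is SAST.*

*Proof.* Let $\mathcal K$ be the class just described. It clearly includes every class of the stated kind. Let $\Gamma'$ be a renamed copy of $\Gamma$. By Thm. 4.5, the linear NC system $\Gamma\oplus\Gamma'$ is SAST. Thus, $\Gamma\in\mathcal K$.

Let $\mathcal P_1,\mathcal P_2\in\mathcal K$. By Thm. 5.2, $\mathcal P_2\oplus\Gamma\oplus\Gamma'$ is SAST. Applying Thm. 5.2 again, both $\mathcal P_1$ and $\mathcal P_2\oplus\Gamma$ are SAST and CB. As both are NC, their union is SAST by Thm. 4.5. This means $\mathcal P_1\oplus\mathcal P_2\in\mathcal K$. ∎

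## 6. Related Work

The closest work is [KG25], which contains the only earlier modularity theorems for SAST that we know of. Besides Thm. 2.2, it proves modularity of innermost SAST by means of a finite abstraction of mixed terms. Our proof of Lemma 4.6 adds weights to this abstraction and turns it into a ranking function for full rewriting. That paper also observes that random outcomes can defeat the equality test of a non-left-linear rule. In Thm. 3.1, this effect is what keeps the expected runtime finite.

Both [ADLY20] and [KG25] separate PAST from SAST by systems that choose between gambling and cashing in. The system $\Gamma$ is the fair version of these examples, which is still SAST. The difference between tossing a coin before and after copying it, used in Counterex. 4.1, is familiar from the probabilistic lambda calculus [DLZ12].

The decomposition into layers is the standard tool of modularity proofs, and the rule for $\mathsf g(\mathsf 0,\mathsf 1,y)$ in Counterex. 4.2 follows Toyama's example [Toy87]. The idea of testing a system against one fixed partner is due to Gramlich [Gra94] and Ohlebusch [Ohl94]. Their partner $\{\mathsf G(x,y)\to x,\ \mathsf G(x,y)\to y\}$ detects the harm done by collapsing rules. In contrast, $\Gamma$ detects harm done by non-collapsing right-linear partners, which cannot destroy ordinary termination [Mid89].

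Automatic techniques exist for proving SAST by interpretations [ADLY20] and for disproving PAST by random walks [KNSG26]. Under the conditions of Thm. 4.7, SAST of a union can be established by applying unrelated techniques to its parts.

## 7. Conclusion

For full rewriting, SAST tolerates fresh symbols but can be destroyed by the fresh rule $\mathsf a\to\mathsf b$. We classified all modularity criteria that can be expressed by NO, LL, RL, ND, and NC. For left-linear SAST systems, we showed that copy bounds characterize when all right-linear, non-collapsing SAST systems can be added, and that $\Gamma$ tests for this. Two questions remain open:

- Is there a finite test system as in Thm. 5.2 for PTRSs that are not left-linear?
- Which duplicating systems remain SAST with every right-linear SAST partner, including the collapsing ones?

## Appendix A. Missing Proofs

### A.1. Proofs for Section 3

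Here, all terms are built from $\mathsf f,\mathsf c,\mathsf 0,\mathsf 1$ and variables, and $w=\operatorname{edh}_{\mathcal P_{\mathsf{eq}}}$. The *depth* of a term is the maximal number of $\mathsf f$-symbols on a path. We use three facts:

- Rewriting does not increase the depth.
- Every outcome of a step differs from the rewritten term. For the first outcome of the rule, compare the third arguments.
- $w(\mathsf c(s,t))\le w(s)+w(t)$. Indeed, the right-hand side is a ranking function on the $\mathsf c$-terms for which it is finite.

We first define a bound on the chance that two terms can be made equal.

**Definition A.1** (Agreement). The symmetric function $\alpha$ with values in $[0,1]$ is given by
$$\alpha(s,t)=\begin{cases}
1&\text{if }s=t\text{ is a variable or a constant,}\\
\min_l\alpha(s_l,t_l)&\text{if }s=\mathsf c(s_1,s_2)\text{ and }t=\mathsf c(t_1,t_2),\\
\frac34+\frac14\min_l\alpha(s_l,t_l)&\text{if }s=\mathsf f(s_1,\dots,s_4)\text{ and }t=\mathsf f(t_1,\dots,t_4),\\
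\frac12&\text{if one term has root }\mathsf f\text{ and the other is }\mathsf 0\text{ or }\mathsf 1,\\
0&\text{otherwise.}
\end{cases}$$

**Lemma A.2** (Properties of $\alpha$).

1. *$\alpha(s,s)=1$.*
2. *If $s\neq t$ and both have depth at most $k$, then $\alpha(s,t)\le1-4^{-k}$.*
3. *If $s\to\{p_j:s_j\}_j$, then $\sum_jp_j\alpha(s_j,t)\le\alpha(s,t)$.*

*Proof.* All claims are shown by structural induction. The first is immediate. For the second, two distinct terms with the same root differ in some argument. If one of the roots is $\mathsf f$, then $k\ge1$, and we use $\frac34+\frac14(1-4^{-(k-1)})=1-4^{-k}$ or $\frac12\le1-4^{-k}$.

For the third claim, first consider a root step. If $t$ has root $\mathsf f$, then the sum is at most $\frac12\cdot1+\frac12\cdot\frac12=\frac34\le\alpha(s,t)$. If $t\in\{\mathsf 0,\mathsf 1\}$, then it equals $\frac12\cdot\frac12+\frac14=\alpha(s,t)$. For all other $t$, it is $0$.

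A step below the root leaves us in the same case of Def. A.1. The value in that case is constant, or it is a concave non-decreasing function of the agreement of the affected arguments. So the claim follows from Jensen's inequality and the induction hypothesis. ∎

*Proof of Lemma 3.2.* We use induction on the depth. Terms of depth $0$ are normal forms. Suppose that $w$ is finite on all terms of depth at most $k$. Let $S$ consist of $\mathsf 0$, $\mathsf 1$, and all terms $\mathsf f(s,t,u,v)$ whose arguments have depth at most $k$. This set is closed under rewriting. Every term of depth at most $k+1$ is built from variables and elements of $S$ using $\mathsf c$. So it suffices to find a ranking function on $S$.

Let $\delta=4^{-k}$ and $K=8/\delta$. For terms $s,t,u,v$ of depth at most $k$, define
$$\begin{aligned}
B(u,v)&=K\Big(w(u)+w(v)+\sqrt{\alpha(u,v)\,w(u)\,w(v)}\Big),\\
U(\mathsf f(s,t,u,v))&=2+w(s)+w(t)+w(u)+w(v)+\alpha(s,t)\,B(u,v).
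\end{aligned}$$
Note that $B(u,u)=3Kw(u)$. For a step $u\to\{p_j:u_j\}_j$, the Cauchy–Schwarz inequality and Lemmas 2.1(1) and A.2(3) give
$$\sum_jp_j\sqrt{\alpha(u_j,v)\,w(u_j)}\le\sqrt{\alpha(u,v)\,w(u)}.$$
Hence, a step in either argument does not increase $B$ in expectation. It follows that every step below the root decreases $U$ by at least $1$ in expectation.

Call a term of $S$ *clean* if it has the form $\mathsf f(s,s,u,u)$ with $u=\mathsf c(s,s)$. Let $V=2+B(u,u)$ on such a term, let $V=U$ on all other $\mathsf f$-terms, and let $V(\mathsf 0)=V(\mathsf 1)=0$. Then $V\le U$ on all $\mathsf f$-terms of $S$. We check that $V$ is a ranking function.

**(A) Steps below the root of a term that is not clean.** Here $V=U$ before the step and $V\le U$ afterwards. So $V$ decreases by at least $1$ in expectation.

**(B) Steps below the root of a clean term $\mathsf f(s,s,u,u)$.** Since $w(s)\le w(u)$, the four $w$-summands of $U$ add up to at most $4w(u)-1$ in expectation after the step. It remains to bound the last summand of $U$.

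If one of the first two arguments is rewritten, then these arguments differ in every outcome. By Lemma A.2(2), the last summand is then at most
$$(1-\delta)B(u,u)=B(u,u)-24w(u).$$
If one of the last two arguments is rewritten, then those differ in every outcome. By Lemma A.2(2) and concavity of the square root, the expected value of the last summand is at most
$$K\big(2+\sqrt{1-\delta}\big)w(u)\le K\big(3-\tfrac\delta2\big)w(u)=B(u,u)-4w(u).$$
In both cases, the expected value of $U$ after the step, and thus that of $V$, is at most $1+B(u,u)$.

**(C) Root steps.** The term has the form $\mathsf f(s,s,u,v)$, and its $V$-value is at least $2+B(u,v)$. With probability $\frac12$, the outcome has value $0$. Otherwise, the outcome is $t'=\mathsf f(u,v,\mathsf c(u,u),\mathsf c(v,v))$. So it suffices to show $V(t')\le2+2B(u,v)$.

If $u=v$, then $t'$ is clean and $V(t')=2+3Kw(\mathsf c(u,u))\le2+2B(u,u)$.

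If $u\neq v$, let $W=w(u)+w(v)$ and $a=\alpha(u,v)\le1-\delta$. Using $a\le\sqrt a$ and $2\delta K=16\geq3$, we obtain
$$\begin{aligned}
V(t')&\le2+3W+2aK\big(W+\sqrt{w(u)w(v)}\big)\\
&\le2+3W+2(1-\delta)KW+2K\sqrt{a\,w(u)w(v)}\\
&\le2+2B(u,v).
\end{aligned}$$
This completes the induction. ∎

### A.2. Proofs for Section 4

Let $\Sigma_i$ be the signature of $\mathcal P_i$. A term has *color* $i$ if its root is in $\Sigma_i$. A term $t$ of color $i$ can be written uniquely as $C[u]$, where $C\neq\Box$ is a skeleton of $\mathcal P_i$ and each $u_\pi$ is a variable or has the other color. We then write $t=C[\![u]\!]$.

A step from $C[\![u]\!]$ is *inner* if it takes place in some $u_\pi$, and *outer* otherwise. Replacing all $u_\pi$ by $\Box$ preserves the equalities required by a left-hand side of $\mathcal P_i$. So an outer step induces a step $C\to\{p_j:C_j\}_j$, and for any tracing, its outcomes are
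$$t_j=C_j\big[(u_{\theta_j(\pi')})_{\pi'\in H(C_j)}\big].\tag{6}$$
If $C_j\neq\Box$, then (6) is the decomposition of $t_j$. Otherwise, $t_j$ is one of the $u_\pi$.

The outcomes of an inner step have the form $C[u']$, where $u'$ differs from $u$ only at one hole $\pi$. This is again the decomposition, unless $u'_\pi$ has the color of $C$. In that case, we speak of a *merge*. A merge requires a collapsing rule of the other color.

*Proof of Lemma 4.6.* By symmetry, let $i=1$. Fix copy bounds for both systems and denote both by $m$. If $\mathcal P_2$ is RL, choose $m\equiv1$ for it, as in Ex. 4.4(1). By assumption, $\mathcal P_2$ is RL or $\mathcal P_1$ is NC. Therefore:

$(*)$ If a merge occurs in a term $C[\![u]\!]$ of color 2, then $m\equiv1$ on the skeletons of $\mathcal P_2$.

Let $w(C)=\operatorname{edh}_{\mathcal P_1}(C)$ for skeletons of $\mathcal P_1$, and $w(C)=0$ for skeletons of $\mathcal P_2$. The two definitions agree on $\Box$. By assumption, one of the following two cases applies.

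**Case 1: $\mathcal P_2$ is NC.** Let $\Phi_1$ be $0$ on variables, and define
$$\Phi_1(C[\![u]\!])=w(C)+\sum_{\pi\in H(C)}m(C,\pi)\,\Phi_1(u_\pi).\tag{7}$$
We prove the claim by induction on $t=C[\![u]\!]$.

For an outer step, (6) gives
$$\Phi_1(t_j)\le w(C_j)+\sum_{\pi'\in H(C_j)}m(C_j,\pi')\,\Phi_1(u_{\theta_j(\pi')}).$$
This also holds for $C_j=\Box$, because $m\ge1$. Now take expectations, and apply Lemma 2.1(1) to $w$ if $C$ has color 1, and (3) to the sum.

For an inner step, we show that (7) remains valid for each outcome $C[u']$. Without a merge, this is the definition. Since $\mathcal P_2$ is NC, a merge is only possible if $C$ has color 2. Then by $(*)$, $\Phi_1$ of a term of color 2 is just the sum of $\Phi_1$ over its topmost subterms of color 1, so (7) holds again. The claim now follows from the induction hypothesis and $m\ge1$.

**Case 2: $\mathcal P_1$ is RL.** We use finite formal sums of skeletons of $\mathcal P_1$ with non-negative real coefficients, ordered coefficientwise. The symbols of $\Sigma_1$ extend multilinearly to such sums, and $w$ extends linearly. Define
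$$\begin{aligned}
A(x)&=\Box&&\text{for variables }x,\\
A(f(t_1,\dots,t_n))&=f(A(t_1),\dots,A(t_n))&&\text{for }f\in\Sigma_1,\\
A(C[\![u]\!])&=\Box+\sum_{\pi\in H(C)}m(C,\pi)\,A(u_\pi)&&\text{for }C\text{ of color 2.}
\end{aligned}$$
By induction, $A(t)$ is non-zero, and all its non-zero coefficients are at least $1$. Let $\Phi_1(t)=w(A(t))$.

A *context* $D$ is a skeleton of $\mathcal P_1$ with one distinguished hole. Filling this hole extends linearly to formal sums. We show by induction on $t$ that every step $t\to\{p_j:t_j\}_j$ and every context $D$ satisfy
$$w(D[A(t)])\ge\kappa+\sum_jp_j\,w(D[A(t_j)]).\tag{8}$$
The empty context then yields the lemma.

**(A) $t$ has color 1 and the step is below the root.** Let $t=f(s_1,\dots,s_n)$, where the step takes place in $s_l$. Expanding the sums $A(s_{l'})$ for $l'\neq l$ writes $D[f(A(s_1),\dots,\cdot,\dots,A(s_n))]$ as a non-negative combination of contexts. Its coefficients add up to at least $1$. Apply the induction hypothesis for $s_l$ to each of these contexts and sum up.

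**(B) $t$ has color 1 and the step is at the root.** Then $t=\ell\sigma$ and $t_j=r_j\sigma$ for a rule of $\mathcal P_1$. For each variable $y$ of $\ell$, write $A(y\sigma)=\sum_qa_y(q)\,q$. Let $\rho$ range over the substitutions that map each such $y$ to a skeleton $q$ with $a_y(q)\neq0$. Let $a(\rho)=\prod_ya_y(y\rho)$. We have
$$A(\ell\sigma)\ge\sum_\rho a(\rho)\,\ell\rho,\qquad A(r_j\sigma)\le\sum_\rho a(\rho)\,r_j\rho,\qquad\sum_\rho a(\rho)\ge1.$$

For the first inequality, expand $A(\ell\sigma)$ and keep only the summands that choose the same skeleton for all occurrences of each variable. Their coefficients are products of positive powers of the numbers $a_y(y\rho)\ge1$, and hence at least $a(\rho)$.

For the second inequality, recall that $r_j$ is linear. So $\sum_\rho a(\rho)\,r_j\rho$ equals $A(r_j\sigma)$ multiplied by one factor $\sum_qa_y(q)\ge1$ for each variable $y$ of $\ell$ that does not occur in $r_j$. The third inequality holds because $\sum_\rho a(\rho)=\prod_y\sum_qa_y(q)$.

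Each $D[\ell\rho]\to\{p_j:D[r_j\rho]\}_j$ is a $\mathcal P_1$-step. Applying Lemma 2.1(1) to these steps and summing with the weights $a(\rho)$ gives (8) with $\kappa=1$.

**(C) $t=C[\![u]\!]$ has color 2 and the step is inner.** Each outcome $C[u']$ satisfies
$$A(C[u'])\le\Box+\sum_{\pi\in H(C)}m(C,\pi)\,A(u'_\pi).$$
Without a merge, this is an equality. With a merge, we have $m\equiv1$ by $(*)$, and the right-hand side exceeds the left-hand side by one summand $\Box$. So (8) follows from the induction hypothesis for the rewritten subterm with the same context $D$, using $m\ge1$.

**(D) $t=C[\![u]\!]$ has color 2 and the step is outer.** Here $\kappa=0$. By (6) and $m\ge1$, we have
$$A(t_j)\le\Box+\sum_{\pi'\in H(C_j)}m(C_j,\pi')\,A(u_{\theta_j(\pi')}),$$
also if $C_j=\Box$. With (3), this implies $\sum_jp_jA(t_j)\le A(t)$. Since $F\mapsto w(D[F])$ is linear and monotone, (8) follows. ∎
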